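# Structured Carleman Control of Nonlinear Networks: Approaching the Centralized Optimal Cost from Almost Every State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much performance a nonlinear network loses when its Carleman controller, a static polynomial state feedback, must respect a prescribed communication graph. We consider noise-free input-affine plants with at least three agents and a positive definite quadratic cost. Each agent must directly actuate one of its own coordinates, and some structured linear gain must stabilize the linearization. For every strongly connected graph, we construct structured controllers whose cost converges to the centralized optimum as the order $N$ grows, from almost every initial state of finite optimal cost. They use no memory and no clock. On a finite horizon, when the plant has linear growth and each agent measures the states that drive its actuated coordinate, the average loss over a cube of initial states is $O(N^{-c})$ for some $c>0$. For linear plants whose optimal gain violates the structure, uniformly bounded controllers lose at least a multiple of $1/N$. Strong connectivity cannot be dropped. These are existence results, and we do not give a learning algorithm.

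## 1. Introduction

Carleman lifting represents a nonlinear feedback as a constant gain acting on the monomials of the state. Kar, Bai and Chakrabortty [1] used this representation to learn controllers by policy iteration. They also proposed structured and sparse versions for networks in which all-to-all communication is unavailable. Their designs have two parameters, the truncation order and the communication graph. This raises a question that their stability analysis leaves open: can a higher order make up for missing links?

For linear gains, removing links generally costs performance, and sparsity-promoting design explores this trade-off [2]. Existing near-optimality guarantees recover performance by adding links. For linear-quadratic networks of subexponential growth, the loss decays exponentially in the communication radius [3]. A first nonlinear decay estimate appears in [4]. Convergence in the Carleman order has been proved for unstructured scalar problems near the equilibrium [5].

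A separate line of work, beginning with Witsenhausen [6], shows that controllers can communicate through their actions. The results closest to ours are those of Bismut [7] and of Sandell and Athans [8], who embed observations in arbitrarily small perturbations of shared control values. Signaling and time variation also enlarge the class of controllable or stabilizable decentralized systems [9,10], and [11] gives a recent linear-quadratic scheme. All these constructions use memory or a common time index. A Carleman controller has neither, and must apply the same input whenever it sees the same measurement.

In this paper we show that this restriction costs nothing in the limit of high order. The agents first write a description of the initial state into the fine digits of their own coordinates. They then follow one of finitely many curves, arranged so that each agent can read its input from its local view of the curve. The main difficulty is that a view may be only two-dimensional, so different curves necessarily cross in it.

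The idea of encoding in fine digits comes from [7,8]. Digital computation by differential equations is studied in [13]. Feedback built around finitely many trajectories appears in [12], and autonomous interpolation of finite data in [14], in both cases with the full state available. To our knowledge, the results below are new.

Our contributions are as follows. They assume $n\ge3$ agents, each directly actuating one of its own coordinates.

1. On any strongly connected graph, one static structured feedback can reproduce a bounded family of open-loop trajectories with step inputs, outside a set of initial states of small volume (Theorem 1).
2. If a structured linear gain stabilizes the linearization, structured Carleman controllers approach the global centralized optimal cost from almost every state where it is finite (Theorem 5). The physical coupling is arbitrary, and the value function need not be smooth.
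3. On a finite horizon, with linear growth and locally measured coupling, the average loss decays polynomially in the order (Theorem 6). For linear plants with an unstructured optimal gain, bounded controllers cannot do better than order $1/N$ (Theorem 7).
4. If the graph is not strongly connected, the conclusion fails for some linear plant (Theorem 8).

Section 2 formulates the problem. Sections 3 and 4 prove the tracking theorem. Sections 5 and 6 treat structured and sparse Carleman control. Section 7 gives examples, and Section 8 concludes.

## 2. Problem Formulation

Consider $n\ge3$ agents with joint dynamics
$$\dot x=f(x)+g(x)u,\qquad x=(x_1,\dots,x_n)\in\mathbb R^d,\quad u=(u_1,\dots,u_n),\tag{1}$$
where $f$ and $g$ are $C^1$ and $f(0)=0$. For $Q,R\succ0$ and $0<T\le\infty$, let
$$J_T=\int_0^T(x^\top Qx+u^\top Ru)\,dt .$$
The centralized optimum $V_T(x_0)$ is the infimum of $J_T$ over all measurable inputs. A solution that escapes in finite time has infinite cost.

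Agent $i$ measures $x_j$ for $j$ in a set $\Omega_i\ni i$. The graph $\Omega$ has a link $j\to i$ for each $j\in\Omega_i\setminus\{i\}$. A feedback is *structured* if each $u_i$ depends only on $(x_j)_{j\in\Omega_i}$. A *Carleman controller of order $N$* is $u=-K\psi_N(x)$, where $\psi_N$ lists the monomials of degrees $1,\dots,N$. We write $\mathcal K_N(\Omega)$ for the structured ones.

**Assumption 1.** Each $x_i$ has a coordinate $\xi_i$, and each $u_i$ a component $v_i$, such that
$$\dot\xi_i=a_i(x)+b_i(x)v_i,\qquad b_i>0 .$$

The functions $a_i,b_i$ may depend on states that agent $i$ does not measure. If $g$ is constant and block diagonal with nonzero blocks, the assumption holds after linear changes of variables within each agent.

**Assumption 2.** There is a structured matrix $K_0$ such that $Df(0)-g(0)K_0$ is Hurwitz.

This is the local form of the initial stabilizing controller required in [1]. It is needed only for the infinite horizon.

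Write $x=(\xi,\zeta)$ and $u=(v,w)$. Eliminating $v$ gives
$$\dot\zeta=F_0(x)+F_1(x)\dot\xi+F_2(x)w\tag{2}$$
with $C^1$ coefficients. The *view* of agent $i$ is $\pi_i\xi=(\xi_j)_{j\in\Omega_i}$. If $\Omega$ is strongly connected, every view has dimension at least two. Moreover, no two agents have the same two-dimensional view, since no link would enter that pair.

We use the maximum norm, and $\operatorname{sat}$ denotes saturation to $[-1,1]$.

## 3. Signaling Through the State

### 3.1 The tracking theorem

In Sections 3 and 4, the constants $C$ and those implicit in $O(\cdot)$ depend only on the plant, the graph, and the numbers $T,U$ below. The same holds for the threshold in "sufficiently small $\varepsilon$".

**Theorem 1.** *Let $\Omega$ be strongly connected and let Assumption 1 hold. Let $X\subset\mathbb R^d$ be measurable and $T<\infty$. For each $y\in X$, let $(x^y,u^y)$ solve (1) on $[0,T]$ with $x^y(0)=y$ and $|x^y|,|u^y|\le U$. Suppose each $u^y$ is a step function with at most $I$ steps that vanishes on $(T_0,T]$, where $T_0\le T$. Put*
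$$Y_i(t)=\{\pi_i\xi^y(s):y\in X,\ s\le t\}.$$
*For every sufficiently small $\varepsilon>0$ there are $\nu>0$, a set $X_\varepsilon\subset X$ with $\operatorname{vol}(X\setminus X_\varepsilon)\le C\varepsilon$, and a Lipschitz feedback $k$ with $k(0)=0$ and $|k|\le C$. Each $k_i$ depends only on $x_i$ and $\pi_i\xi$, and the following hold.*

*(a) For each $x_0\in X_\varepsilon$ there is $y\in X$ such that, whenever $u=k(x)+\tilde u(t)$ with $|\tilde u|\le\nu$,*
$$\sup_{t\le T-\varepsilon}|x-x^y|+\int_0^{T-\varepsilon}|u-u^y|\,dt\le C\varepsilon .$$

*(b) If $\operatorname{dist}(\pi_i\xi,Y_i(T_0))>C\varepsilon$, then $|k_i(x)|\le C\varepsilon$. If $\operatorname{dist}(\pi_i\xi,Y_i(T))>C\varepsilon$, then $k_i(x)=0$.*

*(c) If $a$ and $b$ are constant, then $\nu^{-1}$ and $\operatorname{Lip}(k)$ are at most $(I/\varepsilon)^C$.*

The proof occupies the rest of this section and the next. We work in $\{|x|\le U+1\}$, and the final estimate shows that the state stays there. Let $\Lambda$ be a Lipschitz constant of $a,b$ on this set, with $\Lambda=0$ in case (c). For a large constant $C_1$, set
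$$\alpha=\varepsilon^2,\quad\beta=\alpha^6,\quad\Delta=\alpha^9I^{-1}e^{-C_1\Lambda I/\alpha},\quad\nu=\alpha\Delta,\quad\delta=\varepsilon\Delta^d .$$
Call a positive quantity *tame* if it lies between $\delta^C$ and $\delta^{-C}$. All later scales will be tame, which will give (c).

Choose $L$ so that $\pm v_i\ge L-1$ forces $\pm\dot\xi_i\ge1$. The inputs constructed below are bounded by a constant, and $S\ge1$ denotes a constant bound for the resulting speeds.

### 3.2 Labels

Partition the state space of each agent into cubes of side $\Delta$, and call their products *cells*. In each cell that meets $X$, retain one point $y\in X$ and its reference trajectory. At most $C\Delta^{-d}$ references are retained.

Also partition $\xi$-space into cubes $\delta(q+[0,1)^n)$, $q\in\mathbb Z^n$, and write $z=\xi/\delta-q$. Let $X_\varepsilon$ consist of the $x\in X$ such that:

- every coordinate of $x$ is at least $\varepsilon\Delta$ from $\Delta\mathbb Z$;
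- $z\in[2\varepsilon,1-3\varepsilon]^n$;
- no view $\pi_i\xi$ is within $5\delta$ of the corresponding view of a retained reference.

The first two conditions remove volume $O(\varepsilon)$. The references have bounded length and the views have dimension at least two, so the third removes volume $O(\Delta^{-d}\delta)=O(\varepsilon)$.

The *label* $m$ of a point of $X_\varepsilon$ consists of its cell and its index $q$. Agent $i$ knows its own part of the label, namely its $\Delta$-cube and $q_i$. Number these parts by $\lambda_i\in\{0,\dots,B-1\}$, with $B\ge2$ tame. The *core* of $m$ is $D_m=\delta(q+[\varepsilon,1-\varepsilon]^n)$.

### 3.3 A memoryless handshake

Fix a walk $i_0\to i_1\to\dots\to i_M$ along links such that, for some $r_0$, both $i_0,\dots,i_{r_0}$ and $i_{r_0},\dots,i_M$ visit every agent. Let $r(j)\ge r_0$ be the last visit to $j$. Define codes
$$\kappa_0=\lambda_{i_0},\qquad \kappa_r=B(B^r-1-\kappa_{r-1})+\lambda_{i_r}.$$
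Then $0\le\kappa_r<B^{r+1}$, and $\kappa_r$ determines the whole label when $r\ge r_0$. The code $\kappa_r$ is a decreasing function of $\kappa_{r-1}$. This will let an agent keep its code after its predecessor moves on.

Define levels and spacings by
$$\sigma_{-1}=\frac{\varepsilon}{M+2},\qquad \ell_r=1-3\varepsilon+(r+1)\sigma_{-1},\qquad \sigma_r=\frac{\sigma_{r-1}}{100SB^{M+1}} .$$
For $0\le r\le M$, the zone $Z_r=[\ell_r-\sigma_r,\ \ell_r+B^{r+1}\sigma_r]$ has length $|Z_r|\le\sigma_{r-1}/(50S)$.

The *code points* of level $r<M$ are $\ell_r+\kappa\sigma_r$ for $0\le\kappa<B^{r+1}$. We count $\ell_{-1}$ as the only code point of level $-1$. Put $p_r=\ell_r+\kappa_r\sigma_r$ for $r<M$ and $p_M=\ell_M$. Define the point $P(m)$ by
$$P_j(m)=\delta(q_j+p_{r(j)}).$$

We use the following continuous piecewise linear functions. Each is interpolated linearly between the stated intervals and is constant beyond them.

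- $H(z)=p$ within $\sigma_r/4$ of each code point $p$ of level $r$.
- $\Phi_0=p_0$.
- For $1\le r<M$, the function $\Phi_r$ of $z_{i_{r-1}}$ vanishes below $Z_{r-1}$. Within $\sigma_{r-1}/4$ of $\ell_{r-1}+\kappa\sigma_{r-1}$ it equals $\ell_r+\sigma_r\big(B(B^r-1-\kappa)+\lambda_{i_r}\big)$.
- $\Phi_M$ is defined in the same way, with all its plateau values equal to $1$.

Given a tolerance $\eta$ with $\eta':=\eta/\delta\le\sigma_M/100$, agent $i$ uses
$$\Theta_i=\max\Big\{H(z_i),\ \max_{r:\,i_r=i}\Phi_r\Big\},\qquad v_i=L\operatorname{sat}\frac{\Theta_i-z_i}{\eta'},\qquad w_i=0 .$$
This formula involves only $x_i$ and $\pi_i\xi$. Use it on each product of a $\Delta$-cube and a projected $\delta$-cube that comes from a label. Multiply it there by a cutoff that vanishes on the boundary, and that equals one when $\pi_i\xi\in\pi_iD_m$ and $x_i$ is at least $\varepsilon\Delta/2$ inside its cube. Extend by zero, and call the result $k^{\rm h}$.

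The *ray* of $m$ is the segment $\{P(m)+s\mathbf 1:0\le s\le5\varepsilon\delta/2\}$, where $\mathbf 1=(1,\dots,1)$.

**Lemma 2.** *Let $x_0\in X_\varepsilon$ have label $m$, and let $u=k^{\rm h}(x)+\tilde u$ with $|\tilde u|\le1$. There is a time $t^*\le C\delta$ with $|\xi(t^*)-P(m)|\le\eta$. Up to that time, $\xi\in D_m$ and $\xi_j\le P_j(m)+\eta$ for all $j$. In every view, both this trajectory and $P(m)$ are at least $\delta\sigma_M/2$ from the ray of any other label.*

*Proof.* In time $O(\delta)$ the state moves less than $\varepsilon\Delta/2$, so the $\lambda_i$ do not change. Use the coordinates $z$ and the time $t/\delta$.

An agent at least $\eta'$ from its target moves toward it at speed at least one. Since $\Theta_i\ge H(z_i)$, an agent that reaches $p-\eta'$, for a code point $p$, never falls below that value. For the same reason $z_i\ge2\varepsilon$ throughout.

Let $t_r$ and $t_r'$ be the first times at which $z_{i_r}$ reaches $Z_r$ and $p_r-\eta'$. Before $t_{r-1}$, the functions $\Phi_r,\Phi_{r+1},\dots$ all vanish, because no agent can climb above $Z_{r-1}$ while they do. We say that step $r$ is *triggered* at $t_{r-1}$.

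With $t'_{-1}=0$, we claim that
$$t'_{r-1}<t_r\le t'_{r-1}+1,\qquad t_r'\le t_r+|Z_r| .\tag{3}$$
We also claim that, for $r<M$, we have $|z_{i_r}-p_r|\le\eta'$ from time $t_r'$ until the next step of that agent, if any, is triggered. Both claims hold for $r=0$ because $\Phi_0=p_0$.

Assume them for earlier steps. Since $i_r\ne i_{r-1}$, we have $z_{i_r}\le\ell_{r-2}+\sigma_{-1}/50$ at time $t_{r-1}$. By time $t'_{r-1}$ this agent has moved at most $S|Z_{r-1}|\le\sigma_{-1}/50$, so it is still below $Z_r$.

Agent $i_{r-1}$ stays within $\eta'$ of $p_{r-1}$ from $t'_{r-1}$ until at least $t_r$. In a further time $|Z_r|$ it moves at most $\sigma_{r-1}/50$. During this whole period $\Phi_r=p_r$, or $\Phi_r=1$ if $r=M$. Hence $z_{i_r}$ rises at speed at least one until it reaches $p_r-\eta'$, which gives (3).

For $r<M$, the function $\Phi_r$ is nonincreasing to the right of $p_{r-1}-\eta'$, so $\Phi_r\le p_r$ at all later times. The target at $z_{i_r}=p_r+\eta'$ therefore equals $p_r$ until the agent's next step is triggered. This completes the induction. The first two assertions follow with $t^*=\delta t_M'$.

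For the last assertion, fix a view $i$ and a label $m'\ne m$. If the two projected cubes differ, the distance is at least $\varepsilon\delta/2$. Otherwise, use primes for the code points of $m'$, and suppose that the view comes within $\sigma_M/2$ of the ray of $m'$ at normalized parameter $s$.

Choose $j,l\in\Omega_i$ with $r(j)<r(l)$. Then $z_l$ has reached $Z_{r(l)}$, so $|z_j-p_{r(j)}|\le\eta'$ by (3). Also $z_l\le p_{r(l)}+\eta'$, which gives
$$s\le|Z_{r(l)}|+\sigma_M\le\sigma_{r(j)}/10 .$$
Thus $|p_{r(j)}-p'_{r(j)}|<\sigma_{r(j)}$, and the codes at step $r(j)\ge r_0$ agree. This contradicts $m\ne m'$. The same argument applies to the point $P(m)$. ∎

## 4. Structured Tracking

### 4.1 Compatible polygons

For a label $m$, let $y$ be the retained point of its cell. The *plan* of $m$ is a path in $\xi$-space with three parts.

1. Traverse the ray with velocity $\mathbf 1$.
2. At unit speed, go straight to $\delta(q+\mathbf 1)$, and then along edges of $\delta\mathbb Z^n$ to a lattice point within $\delta$ of $\xi^y(0)$.
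3. Follow the translate of $\xi^y$ that starts at this lattice point.

The first two parts take time $O(\Delta)$. Let $(\bar x(\tau),\bar u(\tau))$ equal $(y,0)$ during them, and the correspondingly delayed reference afterwards. The plan is within $C\Delta$ of $\bar\xi$.

In every view, parts 2 and 3 stay at least $\varepsilon\delta/2$ from all cores. For part 2, some coordinate of the view is within $\varepsilon\delta/2$ of $\delta\mathbb Z$. For part 3, this follows from the definition of $X_\varepsilon$.

We now replace the plans by polygons on which the agents' instructions do not conflict. Put $h=\varepsilon\delta\sigma_M$. A *crossing* is an intersection, in some view, of two nonconsecutive pieces of the same polygon or of different polygons. The *events* of a polygon are the times of its vertices and crossings.

**Lemma 3.** *There are polygonal paths $\gamma^m$ starting at $P(m)$, of duration at least $T-2h$, and within $Ch$ of the plans. Each piece $e$ lasts at most $h$. It carries a state $x^e$ and a nominal input $(v^e,w^e)$, and its velocity is $c_j^e=a_j(x^e)+b_j(x^e)v_j^e$. Moreover:*

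*(i) We have $\alpha\le|c_j^e|\le C$, and at most one velocity component changes sign at each vertex. On first pieces, $c_j^e\ge3/4$.*

*(ii) Crossings occur only in two-dimensional views, at interior points of pieces other than first pieces. At a crossing of $e,e'$ in view $i$,*
$$|\det(\pi_ic^e,\pi_ic^{e'})|\ge\alpha^2,\qquad v_i^e=v_i^{e'} .$$

*(iii) There is a tame $h_1\le h$ such that distinct events are at least $h_1$ apart. In every view, all pieces are at least $h_1$ from the origin, and nonconsecutive pieces that do not cross are at least $h_1$ apart.*

*(iv) On $e$ we have $|x^e-\bar x(\tau)|\le Ch$. Outside a set of times of measure $CI\Delta$, we have $w^e=\bar w(\tau)$ and $|v^e-\bar v(\tau)|\le C\alpha$.*

*(v) If $\pi_ie$ is farther than $C\varepsilon$ from $Y_i(T_0)$, then $|v_i^e|\le C\varepsilon$ and $w_i^e=0$.*

*Proof.* **Step 1: nonzero velocities.** Let coordinate $j$ change slope only at times in $(\mathbb Z+j/n)h$. On each resulting interval, use the plan's average slope if its modulus is at least $2\alpha$. Otherwise add $\pm4\alpha$, choosing the sign to oppose the accumulated error. All slopes then have modulus at least $2\alpha$, and the position error is $O(h)$.

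Place vertices at all multiples of $h/n$. At most one slope changes at each vertex. Take $x^e$ and $w^e$ to be the values of $\bar x$ and $\bar w$ at the start of $e$. The velocity then determines $v^e$.

Call $e$ *quiet* if it corresponds to reference times after $T_0+\varepsilon$, and *active* otherwise. Quiet pieces have $v^e=O(\alpha)$ and $w^e=0$. Active pieces are within $C\varepsilon$ of $Y_i(T_0)$ in view $i$.

**Step 2: general position.** Move each noninitial vertex by at most $\alpha h/(10n)$. This changes slopes by at most $\alpha/5$. By Lemma 2 and the location of the plans, first pieces are already at least $h/(2n)$ from every nonconsecutive piece in every view. For the remaining pieces, impose these conditions:

- In a view of dimension at least three, any four vertices are affinely independent in three fixed coordinates.
- In a two-dimensional view, no three vertices are collinear.
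- In two fixed coordinates of each view, no two vertices are collinear with the origin.
- Two different crossings on one piece occur at different times.

Each condition follows from the nonvanishing of homogeneous integer polynomials of degree at most four in the vertices. This is clear for the first three conditions.

For the fourth, a crossing time is an affine function of a ratio of $2\times2$ determinants. If the two partner pieces differ, one has a vertex that affects only its own crossing time. If the partner is the same and the views differ, one view has a coordinate absent from the other. In both cases the two ratios are different rational functions, as required.

The product of all these polynomials is nonzero and has degree at most $\delta^{-C}$. It cannot vanish on a product grid with more points per axis than its degree. We may therefore choose the vertices in $\varpi\mathbb Z^n$ with $\varpi$ tame. Each polynomial then has modulus at least $\varpi^4$. This gives tame lower bounds for the quantities in (iii) and for the crossing determinants.

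**Step 3: a local move.** Consider a crossing at time $\tau_0$ on one of its two branches. We can replace one velocity component of that branch by a new bounded value of modulus at least $2\alpha$, provided the crossing determinant keeps its sign.

To do so, keep the position at $\tau_0$, use the new slope for $|\tau-\tau_0|\le h'$, and rejoin the old piece linearly at $\tau_0\pm h''$. Take $h'=\alpha h''/C$, so the rejoining slopes change by at most $\alpha/5$. Take $h''$ tame and much smaller than the distance, in every view, from this point to all pieces other than its own and its crossing partner. Also require that $h''$ be at most $h$ times the smallest gap between events. New pieces inherit $x^e$ and $w^e$.

The signed distance from the partner's line has the same sign as before at the four new vertices, so no new crossing with the partner appears. Every view contains an unchanged, strictly monotone coordinate, so the altered arc does not cross itself. These observations also show that all separations remain tame, provided the new determinant is tame. Only one slope changes at each new vertex.

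**Step 4: equalizing the inputs.** Consider a crossing in the view $(\xi_j,\xi_i)$. Write the two velocities as
$$(s,\ a+bv)\qquad\text{and}\qquad(s',\ a'+b'v'),$$
where $v,v'$ are the nominal inputs of agent $i$. If either branch is active, let the first branch be active. Reflecting the $\xi_j$-axis in the notation if necessary, assume that
$$D=s(a'+b'v')-(a+bv)s'>0 .$$
Put $\omega=C_2(\sqrt{|v-v'|}+\alpha)$, with $C_2$ a large constant.

First change $s$ by $O(\omega)$, in the direction that increases $D$, so that $|s|\ge\omega$ and $|sb'-s'b|\ge\omega$. This is possible because each condition excludes an interval of length $O(\omega)$.

Next choose
$$v^*=v+t\operatorname{sgn}(sb'-s'b),\qquad\omega\le t\le C\omega,$$
so that both $a+bv^*$ and $a'+b'v^*$ have modulus at least $\omega$. Giving both branches the input $v^*$ changes the current determinant $D$ to
$$D^*=D+sb'(v-v')+t|sb'-s'b|\ge\omega^2-C(1+\omega)|v-v'|\ge\omega^2/2 .$$
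The last inequality holds for large $C_2$ because $|v-v'|$ is bounded.

Change the two inputs one at a time. The two possible intermediate determinants sum to $D+D^*$, so in one order the intermediate determinant is at least $(D+D^*)/2$. Thus three nested moves from Step 3 suffice. Performing these three rounds at all crossings proves (i)–(iii).

The altered times have total measure $O(h)$ on each polygon. Elsewhere, the nominal input has the accuracy in (iv), except during parts 1 and 2 and within $2h$ of a step of $\bar u$. This proves (iv).

If both branches are quiet, then $\omega=O(\varepsilon)$. If only one is quiet, we alter only its input $v_i$, at a place where view $i$ is within $Ch$ of an active piece. This proves (v). ∎

### 4.2 The feedback law

Set
$$\rho=\alpha^2hh_1,\qquad\theta=\alpha^3\rho,\qquad\eta=\beta\rho .$$
Fix a spanning tree directed away from agent 1, and let $\hat\imath\in\Omega_i$ be the parent of $i\neq1$.

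On a piece $e$, define the *phase* $\phi_j$ as the time at which the line extending $e$ has $j$th coordinate $\xi_j$. The *tube* of $e$ in view $i$ is the $2\theta$-neighborhood of $\pi_ie$. By Lemma 3, two tubes overlap only at a common vertex or a crossing. On the overlap, the phases are within $C\theta/\alpha^2<\rho$ of that event.

On the tube of $e$, define
$$k_i^{\rm t}=(W_i,0)+\chi^e(\phi_i)\Big(\beta\operatorname{sgn}(c_i^e)\operatorname{sat}\frac{\phi_{\hat\imath}-\phi_i}{\eta},\ w_i^e\Big).\tag{4}$$
The saturation term is omitted for $i=1$. The cutoff $\chi^e$ is zero within $\rho$ of an event and one beyond $2\rho$.

The function $W_i$ equals $v_i^e$ except near a vertex between two pieces. At such a vertex, choose $l\in\Omega_i$ whose velocity does not change sign, taking $l=i$ if possible. This can be done by Lemma 3(i). Let $W_i$ interpolate linearly between the two nominal inputs as $\xi_l$ passes through the $\eta$-neighborhood of its value at the vertex. By this construction and Lemma 3(ii), the formulas (4) agree on all overlaps.

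Let $\chi_i$ be a cutoff of the distance from $\pi_i\xi$ to the union of the projected polygons, equal to one up to $\theta$ and zero from $2\theta$. On the tube of the first piece of $\gamma^m$, multiply it by a cutoff of
$$\max_{j\in\Omega_i}\big(\xi_j-P_j(m)\big)$$
that is zero up to $\eta$ and one from $2\eta$. Finally, put
$$k_i=\chi_ik_i^{\rm t}+(1-\chi_i)k_i^{\rm h}.$$

This feedback is bounded by $C$, has the required dependence, and vanishes at the origin. It is continuous and is assembled from formulas with Lipschitz constants at most $\delta^{-C}$. This proves Theorem 1(c).

Part (b) follows from Lemma 3(v), since $k_i^{\rm h}$ is supported within $\delta$ of $Y_i(0)$ and all tubes lie within $C\Delta$ of $Y_i(T)$.

### 4.3 Closed-loop analysis

Fix a label $m$, write $\gamma=\gamma^m$, and list its events as $0=\tau_0<\tau_1<\cdots$. For $k\ge1$, call the state *locked at event $k$* if
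$$|\xi-\gamma(\tau_k-4\rho)|\le7nS\eta .$$
Call it locked at event $0$ if $2\eta\le\xi_j-P_j(m)\le7nS\eta$ for every $j$.

**Lemma 4.** *Suppose the state is locked at event $k$ at time $s_k$, that $\tau_{k+1}$ exists, and that*
$$\mu_k:=\Lambda\big(|x(s_k)-\bar x(\tau_k)|+h\big)+\nu\le\alpha^8 .$$
*Then it is locked at event $k+1$ at a time $s_{k+1}$ satisfying*
$$\big|(s_{k+1}-s_k)-(\tau_{k+1}-\tau_k)\big|\le C(\mu_k/\alpha+h)(\tau_{k+1}-\tau_k).\tag{5}$$
*In between, $\xi$ is within $Ch$ of $\gamma(\tau_k)$. After an initial interval of length at most $8\rho$, we have $|v-v^e|\le\beta+\nu$ and $|w-w^e|\le\nu$, where $e$ is the piece containing $(\tau_k,\tau_{k+1})$.*

*Proof.* During time $2h$, replacing $a(x),b(x)$ by their values at $x^e$ for any adjacent piece, and omitting $\tilde u$, changes $\dot\xi$ by $O(\mu_k)$. We estimate the motion while $k=k^{\rm t}$. The estimates keep $\xi$ strictly within $\theta$ of $\gamma$, so this equality persists. On the first piece, the inequalities $\xi_j-P_j\ge2\eta$ also persist, since all coordinates increase.

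*Passing the event.* Consider the next $8\rho$ time units, or $4\rho$ if $k=0$. Compare $\xi$ with $\gamma$ traversed at its nominal speed. If the event is not a vertex between two pieces, then $\dot\xi=c^e+O(\beta)$, and the error is $O(\beta\rho)$.

At such a vertex, first consider a coordinate $l$ that does not reverse. It times its own switch. Outside the switching interval, $\gamma_l^{-1}(\xi_l)$ advances at rate $1+O(\beta/\alpha)$. Inside that interval, $\xi_l$ moves forward at speed at least $\alpha/2$, so it leaves within $4\eta/\alpha$. Its timing and position errors are therefore $O(\beta\rho/\alpha)$.

The reversing coordinate, if there is one, is switched by one of these coordinates. Its switch is mistimed by $O(\beta\rho/\alpha)$, so its position error has the same bound. At the end of the passage, all phases on $e$ are within $O(\beta\rho/\alpha^2)$ of $\tau_k+4\rho$. Hence they differ from one another by at most
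$$E=C\beta\rho/\alpha^2=C\alpha^4\rho .$$

*Moving between events.* While all phases are more than $2\rho$ from the events,
$$\dot\phi_1=1+O(\mu_k/\alpha),\qquad
\dot\phi_i=1+\frac{b_i(x^e)\beta}{|c_i^e|}\operatorname{sat}\frac{\phi_{\hat\imath}-\phi_i}{\eta}+O(\mu_k/\alpha).$$
Since $\mu_k/\alpha\le\alpha\beta$, there is a constant $C_3$ such that $\phi_i-\phi_1$ decreases at rate at least $\beta/C_3$ whenever $\phi_i-\phi_{\hat\imath}\ge\eta$. The symmetric statement holds with the signs reversed.

Measure time $t$ from the end of the passage. Induction on the depth in the tree gives
$$|\phi_i-\phi_1|\le\operatorname{depth}(i)\,\eta+(E-\beta t/C_3)_+ .\tag{6}$$
Indeed, exceeding this bound forces a difference of at least $\eta$ from the parent, with the same sign. The error then decreases at least as fast as the bound.

By (6), the distance from $\gamma$ is $O(\alpha^4\rho)<\theta$, and all phases are within $\rho$ of $\phi_1$. The equations above thus remain valid until $\phi_1=\tau_{k+1}-4\rho$. Call this time $s_{k+1}$.

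The last term of (6) vanishes after time $C\rho/\alpha^2=Chh_1$, which is less than a quarter of the gap between events. The state is therefore locked at $s_{k+1}$. The equation for $\phi_1$ and the bound $\rho\le hh_1$ give (5). The input bounds follow from (4). ∎

*Proof of Theorem 1(a).* Let $x_0\in X_\varepsilon$ have label $m$ and retained point $y$.

*Handshake.* The trajectory in Lemma 2 avoids the tubes of other rays and of parts 2 and 3 of all plans. It satisfies $\xi_j\le P_j+\eta$. It therefore avoids the later tubes of its own ray, and the extra cutoff vanishes on its first tube. Thus $\chi_i=0$ along it, and Lemma 2 describes the actual closed loop up to $t^*$.

*Launch.* Near $P(m)$, the law $k^{\rm t}$ gives every coordinate velocity at least $1/2$. The law $k^{\rm h}$ pushes agent $j$ upward at $\xi_j=P_j-\eta$, and always pushes agent $i_M$ upward there. Since $\dot\xi_j$ is affine in $v_j$, these properties pass to the blended law. So $\xi_j\ge P_j-\eta$ persists, and agent $i_M$ reaches displacement $2\eta$ within time $6\eta$.

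Once an agent has displacement at least $2\eta$, it and every agent that measures it have $\chi_i=1$, and they keep rising. By strong connectivity, all displacements reach $2\eta$ within time $6n\eta$. The state is therefore locked at event $0$ at some time $s_0\le C\delta$.

*Tracking.* Apply Lemma 4 repeatedly while its hypothesis holds. Let $\tau(t)$ vanish on $[0,s_0]$ and interpolate $\tau(s_k)=\tau_k$ linearly. Put
$$A(t)=\Delta+\sup_{s\le t}|\tau(s)-s| .$$
Then $|\xi-\xi^y|\le CA$. The event passages have total duration $O(\rho/h_1)=O(h)$. Lemmas 3(iv) and 4, together with the bound on the number of steps, give
$$\int_0^t|w-w^y|\le CIA(t),\qquad\int_0^t|v-v^y|\le C\alpha+CIA(t).\tag{7}$$

Subtract the integral forms of (2) for $x$ and $x^y$. The term
$$\int_0^tF_1(x^y)(\dot\xi-\dot\xi^y)\,ds$$
is $O(A(t))$ by integration by parts. The other terms are bounded by $C\Delta+C\int|x-x^y|+C\int|w-w^y|$. Gronwall's inequality yields
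$$|x(t)-x^y(t)|\le CIA(t).\tag{8}$$
Hence $\mu_k\le C\Lambda IA(s_k)+\nu$, and (5) gives
$$A(s_{k+1})\le A(s_k)+C\big(\Lambda IA(s_k)/\alpha+\Delta\big)(\tau_{k+1}-\tau_k).$$
Since $A(s_0)\le C\Delta$, a sufficiently large $C_1$ ensures
$$A\le C\Delta e^{C\Lambda I/\alpha}\le C\alpha^9/I .$$
Thus $\mu_k\le C\alpha^9\le\alpha^8$, and the induction continues through time $T-\varepsilon$. Equations (7) and (8) prove (a), and show that the state stays in $\{|x|\le U+1\}$. ∎

## 5. Structured Carleman Control

### 5.1 Infinite-horizon optimality and stability

**Theorem 5.** *Let $\Omega$ be strongly connected and let Assumptions 1 and 2 hold. There are controllers $K_N\in\mathcal K_N(\Omega)$, all with linear part $-K_0x$, with the following property. For almost every $x_0$ with $V_\infty(x_0)<\infty$, the closed-loop state converges to zero for all sufficiently large $N$, and*
$$\lim_{N\to\infty}J_\infty(x_0;K_N)=V_\infty(x_0).$$
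*The nonlinear terms used by agent $i$ involve only $x_i$ and $\pi_i\xi$.*

*Proof.* Write $u=-K_0x+u'$. Assumption 1 holds for the new input $u'$, and $u'=0$ is locally exponentially stabilizing.

*References.* Consider the countably many compactly supported step inputs $u'$ with rational values and breakpoints. For each of them, the initial states whose solutions converge to zero form an open set, on which the cost is continuous.

The infimum of these costs is $V_\infty$. To see this, note that a trajectory of finite cost comes arbitrarily close to zero. We may set $u'=0$ from such a time onward, at arbitrarily small cost. We may then approximate the preceding input in $L^2$ by rational step functions. In particular, $\mathcal D=\{V_\infty<\infty\}$ is open and $V_\infty$ is measurable.

For each such input, the initial states whose solutions meet a subspace $\{\pi_i\xi=0\}$ form a null set. Indeed, they are the image, under the locally Lipschitz backward flow, of a subset of a space of dimension at most $d-1$.

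Fix $\varepsilon_0>0$ and a ball $\mathcal B$. By inner regularity, there are finitely many disjoint compact sets in $\mathcal D\cap\mathcal B$ whose union $X$ misses volume at most $\varepsilon_0$, with the following property. On each set, one of these inputs has cost at most $V_\infty+\varepsilon_0$, and its trajectories converge to zero without any view ever vanishing. Use these as references, and let all their inputs vanish after $T_0$.

*A terminal region.* By compactness, there is $\varrho_1>0$ such that all reference views have norm at least $2\varrho_1$ up to time $T_0$. Choose a quadratic Lyapunov function $\mathcal W$, a number $\vartheta>0$, and a small set
$$\mathcal S=\{\mathcal W\le c\}\subset\{|x|\le\varrho_1\}.$$
We choose them so that every feedback with $|u'|\le\vartheta|x|$ on $\mathcal S$ leaves $\mathcal S$ invariant, is exponentially stabilizing there, and has cost at most $\varepsilon_0$ from $\mathcal S$.

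Choose $T\ge T_0$ so that every reference satisfies $\mathcal W(x^y(T))\le c/2$. Then choose $\varrho_2>0$ so that all reference views have norm at least $2\varrho_2$ up to time $T+1$.

Apply Theorem 1 with horizon $T+1$ and sufficiently small $\varepsilon$. By (b), the resulting $k$ vanishes for $|x|\le\varrho_2$ and satisfies $|k|\le\vartheta\varrho_2/8$ on $\mathcal S$.

*Polynomial approximation.* Mollify each $k_i$ in its own variables. Approximate the result in $C^1$ by a polynomial in those variables, and subtract the polynomial's affine part at zero. This gives a structured polynomial $\tilde k$ with no constant or linear terms such that
$$|\tilde k-k|\le\nu\ \text{ on }\{|x|\le U+1\},\qquad|\tilde k(x)|\le\vartheta|x|\ \text{ on }\mathcal S .$$

Use $u=-K_0x+\tilde k(x)$. For $x_0\in X_\varepsilon$, Theorem 1(a) applies with $\tilde u=\tilde k-k$. It shows that $x(T)\in\mathcal S$ and that the cost up to $T$ is within $C\varepsilon$ of that of the reference from $y$.

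For small $\varepsilon$, the points $x_0$ and $y$ belong to the same compact set, on which the reference cost is uniformly continuous. Therefore the state converges to zero and
$$J_\infty(x_0)\le V_\infty(x_0)+3\varepsilon_0$$
on $\mathcal D\cap\mathcal B$, outside a set of volume at most $2\varepsilon_0$.

Finally, take $\varepsilon_0=2^{-s}$ and balls of radius $s$, for $s=1,2,\dots$. The classes $\mathcal K_N(\Omega)$ are nested, so we can assign these controllers increasing orders and repeat them at intermediate orders. The Borel–Cantelli lemma and the inequality $J_\infty\ge V_\infty$ complete the proof. ∎

The proof does not use convergence of a Carleman or Taylor series. The polynomials approximate a feedback on a large set, so the conclusion extends to large initial deviations.

### 5.2 Dependence on the truncation order

Let $X$ be a cube centered at the origin. We use two classical estimates [15]. By Jackson's theorem, a Lipschitz function $k$ on a fixed cube is within $C\operatorname{Lip}(k)/N$ of a polynomial of degree at most $N$. By Bernstein's inequality, a polynomial of degree $N$ bounded by $U$ on $3X$ has first derivatives at most $CUN$ on $2X$.

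**Theorem 6.** *Let $T<\infty$, let $\Omega$ be strongly connected, and let Assumption 1 hold. Suppose that $f,g$ grow at most linearly, and that $a_i,b_i$ depend only on $(x_j)_{j\in\Omega_i}$. There are $C,c>0$ and controllers $K_N\in\mathcal K_N(\Omega)$, bounded on $3X$ uniformly in $N$, such that*
$$\int_X\big(J_T(x_0;K_N)-V_T(x_0)\big)\,dx_0\le CN^{-c}.$$
*The constants depend on the plant, graph, cost, horizon and cube.*

*Proof.* Optimal inputs exist by the direct method, since the dynamics are affine and the cost is convex in the input. Comparison with $u=0$ bounds their $L^2$ norms uniformly on $X$. Linear growth then bounds the states, and the adjoint equation bounds the costates. The first-order condition consequently bounds the optimal inputs in $L^\infty$. Using the optimal input of one initial state at another shows that $V_T$ is Lipschitz on $X$.

Take $v_i'=a_i+b_iv_i$ as a new input. This transformation is structured and makes $a=0$ and $b=1$. Average each transformed optimal input over $I=\lceil1/\varepsilon\rceil$ equal intervals. Integration by parts and Gronwall's inequality show that the state changes by $O(\varepsilon)$. By Jensen's inequality, the cost increases by at most $O(\varepsilon)$.

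Apply Theorem 1 to these references with $T_0=T$. Transform the feedback back to the original input. Cut off each component, in the variables available to its agent, outside $\{|x|\le U+1\}$. The result vanishes at zero, is bounded by a constant $C$, and has Lipschitz constant at most $\varepsilon^{-C}$. Also $\nu\ge\varepsilon^C$.

All inputs bounded by $C+1$ keep the trajectories from $X$ in one fixed cube, which we enlarge to contain $3X$. Approximate each feedback component on this cube by Jackson's theorem, in its own variables, and subtract its value at zero. For some constant $C'$ and all $N\ge\varepsilon^{-C'}$, the error in the transformed input is at most $\nu$.

By Theorem 1(a), the excess cost is $O(\varepsilon)$ on $X_\varepsilon$. The last $\varepsilon$ time units contribute only $O(\varepsilon)$. On $X\setminus X_\varepsilon$, which has volume $O(\varepsilon)$, the cost is bounded. Taking $\varepsilon=N^{-1/C'}$ proves the theorem for large $N$, and the zero controller covers the remaining orders. ∎

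The next result shows that, for bounded controllers, polynomial decay cannot in general be improved to exponential decay.

**Theorem 7.** *Let the plant be linear, and stabilizable if $T=\infty$. Let $u=-K(t)x$ be the centralized optimal feedback, and suppose $K(0)$ is not structured. For every $U$ there is $c>0$ such that every controller in $\mathcal K_N(\Omega)$ bounded by $U$ on $3X$ satisfies*
$$J_T(x_0)-V_T(x_0)\ge c/N$$
*on at least half of $X$ by volume.*

*Proof.* Let $k$ be the controller. Whenever its cost is finite, completion of squares gives
$$J_T-V_T=\int_0^T\big(k(x)+K(t)x\big)^\top R\big(k(x)+K(t)x\big)\,dt .$$
Some component of $k$ is independent of a coordinate on which the corresponding row of $K(0)$ depends. On every line in that coordinate direction, this component of $k(x_0)+K(0)x_0$ is affine with a fixed nonzero slope. Its modulus is thus at least a constant $c_0>0$ on half of $X$.

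For a fixed short time the trajectory stays in $2X$. There, Bernstein's inequality shows that $k(x(t))+K(t)x(t)$ changes by at most $CNt$. Integrating over an interval of length proportional to $1/N$ gives the result. ∎

## 6. Sparse Carleman Control

We now determine which graphs give the conclusion of Theorem 5 for every admissible plant.

**Theorem 8.** *Suppose $\Omega$ is not strongly connected. There is a linear-quadratic problem satisfying Assumptions 1 and 2 such that, for every locally Lipschitz structured feedback,*
$$\operatorname{vol}\{x_0\in X:J_\infty(x_0)\le V_\infty(x_0)+\varepsilon\}\le C\sqrt\varepsilon .$$
*The constant $C$ does not depend on the feedback.*

*Proof.* Take scalar agents $\dot x_i=u_i$, with $R=\mathrm{Id}$ and $Q=\Pi^2$, where $\Pi=\mathrm{Id}+\mathbf 1\mathbf 1^\top$. The optimal input is $u^{x_0}(t)=-\Pi e^{-\Pi t}x_0$. Expanding the quadratic cost about its minimizer gives
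$$J_\infty-V_\infty\ge\|u-u^{x_0}\|_{L^2}^2 .$$

Choose agents $l,i$ with no directed path from $l$ to $i$. The agents that can reach $i$ form a closed subsystem, so $u_i(\cdot)$ does not depend on $x_l(0)$. Since $\Pi_{il}\ne0$, changing $x_l(0)$ by $s$ changes $u_i^{x_0}$ by $c|s|$ in $L^2$, with $c>0$.

The set in the statement therefore meets each line in direction $l$ in a set of diameter at most $2\sqrt\varepsilon/c$. Fubini's theorem finishes the proof. ∎

**Corollary 9.** *For $n\ge3$, the conclusion of Theorem 5 holds for all problems satisfying Assumptions 1 and 2 if and only if $\Omega$ is strongly connected. The smallest possible number of links is $n$, attained by a directed ring. If $K_0$ is block diagonal, each link needs to carry only one scalar signal.*

*Proof.* Combine Theorems 5 and 8. A strongly connected graph has a link entering every agent, and a directed ring has exactly one. When $K_0$ is block diagonal, the link $j\to i$ in Theorem 5 carries only $\xi_j$. ∎

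## 7. Examples

### 7.1 Case 1: Three integrators

Take the problem from the proof of Theorem 8 with $n=3$, on a directed ring. For a finite horizon, $K(0)=\Pi\tanh(\Pi T)$ has nonzero off-diagonal entries, so it is not structured.

For a sufficiently large fixed bound on $3X$, Theorems 6 and 7 place the best average loss at order $N$ between $c/N$ and $CN^{-c'}$. On the infinite horizon, the loss tends to zero almost everywhere by Theorem 5. After deleting any one link, Theorem 8 shows that no sequence of controllers has this property.

### 7.2 Case 2: Tugboat formation

The four tugboats in [1] have pose errors $y_j\in\mathbb R^3$ and velocities $\mathsf v_j\in\mathbb R^3$, with
$$\dot y_j=\mathsf R(y_{j,3})\mathsf v_j,\qquad \mathsf M\dot{\mathsf v}_j=-\mathsf D\mathsf v_j+u_j .$$
Here $\mathsf R$ is a rotation, and $\mathsf M,\mathsf D$ are symmetric positive definite. The cost is positive definite and couples all the boats.

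The yaw rate $\xi_j=\mathsf v_{j,3}$ obeys $23.8\,\dot\xi_j=-2\xi_j+u_{j,3}$, so Assumption 1 holds. The local law $u_j=-y_j$ stabilizes the linearization, which gives Assumption 2.

Under $u_j=-\mathsf R^\top y_j$, the energy $\frac12(y_j^\top y_j+\mathsf v_j^\top\mathsf M\mathsf v_j)$ has derivative $-\mathsf v_j^\top\mathsf D\mathsf v_j$. LaSalle's principle and local exponential stability then show that $V_\infty$ is finite everywhere.

By Corollary 9, it is enough for each boat to send its yaw rate to the next boat on a ring. With these four signals, Carleman controllers approach the centralized optimal cost from almost every initial state. The all-to-all design in [1] transmits 72 signals.

## 8. Conclusions and Future Work

Under Assumptions 1 and 2, raising the Carleman order compensates for missing links on every strongly connected graph, from almost every state of finite optimal cost. A loss that persists at all orders for a particular structured design, such as one based on local series expansion, is therefore a property of that design and is not forced by the topology.

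The result has three limitations. First, each finite-order controller has an exceptional set of initial states. We prove neither stability from that set nor convergence of the expected infinite-horizon cost. Second, the construction needs very fine measurements and tolerates only very small disturbances, and the exponent in Theorem 6 deteriorates with the dimension. Third, the construction uses the model and near-optimal open-loop inputs.

Natural next questions are the exact exponent in the order, the loss at a fixed noise level, and whether policy iteration can learn signaling controllers of moderate order.
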